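# How Many Observations Is the High-dimensional Least-squares Projection Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of predictors $p$ exceeds the sample size $n$, the high-dimensional ordinary least-squares projection (HOLP) replaces the matrix $X^TX$ by the projection $P=X^T(XX^T)^{-1}X$. This discards every singular value of the design, and we ask how much statistical information is lost with them. The answer has been known for infinitesimally close covariance matrices. We prove that for Gaussian designs, any two covariance matrices and any $1\le n<p$, the projection is worth between
$$\frac{np(p-n)}{(p-1)(p+2)}\qquad\text{and}\qquad\min(n,p-n)$$
independent observations of unknown scale, as measured by the Bhattacharyya distance. Both constants are best possible. The lower bound also holds for the Chernoff information, up to half an observation, but it fails for the Kullback–Leibler divergence. Consequences are given for the HOLP regression estimator and for estimating a covariance matrix from a single projection.

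## 1 Introduction

Correlation among predictors is a main obstacle to finding the relevant variables in a large regression. The sure independence screening of Fan and Lv (2008) ranks the entries of $X^TY$, so it sees the coefficient vector $\beta$ through the matrix $X^TX$. A few large singular values of $X$ can dominate this matrix.

One remedy is to remove the singular values altogether. Wang and Leng (2016) proposed HOLP, which ranks the entries of $X^T(XX^T)^{-1}Y$. If $X=VDU^T$ is the singular value decomposition, HOLP replaces $X^TX=UD^2U^T$ by $P=UU^T$, and it was motivated by the idea that deleting $D$ weakens the effect of correlation. The same matrix arises from the preconditioner of Jia and Rohe (2015). For later work on this approach, see Wang et al. (2015) and Nouraie and Muller (2026). This literature studies particular procedures built on $P$. It leaves open how much of the evidence in the data is still present in $P$.

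The law of $P$ is the matrix angular central Gaussian distribution of Chikuse (1990), whose likelihood was studied by Tyler (1987) for $n=1$ and by Auderset et al. (2008) in general. The closest result to ours is due to McCullagh (2008), who computed its Fisher information in a model for parallel time series. In our notation, $P$ has the Fisher information of
$$m=m(n,p)=\frac{np(p-n)}{(p-1)(p+2)}\tag{1}$$
observations of unknown scale. This describes covariance matrices that are very close together. For matrices that are very far apart, the affinity between two laws of $P$ is a spherical function, and the estimates of Anker (1987) and Narayanan et al. (2014) give its decay. Those estimates involve unspecified constants that depend on the dimension. Neither kind of result compares two given covariance matrices when $p$ is large.

In this paper, we show that McCullagh's local constant is a global lower bound. For every pair of covariance matrices, the Bhattacharyya distance carried by $P$ is at least that of $m$ observations and at most that of $\min(n,p-n)$. There is no remainder term and no condition on eigenvalues or sparsity. For $(n,p)=(200,10000)$, the projection is therefore always worth between $195.98$ and $200$ observations. We prove a corresponding bound for the Chernoff information, which is the exact exponent of the testing error. To our knowledge, both inequalities are new. They depend on the measure of information: in Kullback–Leibler divergence, the same projection can be worth less than one observation.

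Section 2 formulates the question and Section 3 states the results. Section 4 evaluates them in examples, and Section 5 discusses variants and limitations. The proofs are in the Supplementary Materials.

## 2 The Information in the Projection

### 2.1 The projection as an observation

Let the rows of the $n\times p$ matrix $X$ be independent $N(0,\Sigma)$ vectors. Observing $P$ is the same as observing the row space of $X$. Write $P=HH^T$ with $H^TH=I_n$, and let $|\cdot|$ denote the determinant of a matrix. Relative to the uniform law on projections of rank $n$, the density of $P$ is (Chikuse, 1990)
$$f_\Sigma(P)=|\Sigma|^{-n/2}\,|H^T\Sigma^{-1}H|^{-p/2}.\tag{2}$$

Regression fits into the same framework. The HOLP estimator $\hat\beta=X^T(XX^T)^{-1}Y$ satisfies $Y=X\hat\beta$. Hence the row space of the augmented matrix $(X,Y)$ is
$$\{(v,\,v^T\hat\beta):Pv=v\}.\tag{3}$$
Conversely, this subspace determines $P$, and it determines $\hat\beta$ because $P\hat\beta=\hat\beta$. The pair $(P,\hat\beta)$ is thus equivalent to one projection in dimension $p+1$.

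### 2.2 A unit of information

For two densities $f_0,f_1$ and $-1<\gamma<1$, let
$$\psi(\gamma;f_0,f_1)=-\log\int f_0^{(1-\gamma)/2}f_1^{(1+\gamma)/2}.$$
This function is concave in $\gamma$. It adds over independent observations and cannot increase when the data are replaced by a statistic. The Bhattacharyya distance is $B=\psi(0)$, and the Chernoff information is $C=\sup_\gamma\psi(\gamma)$. The likelihood ratio test has average error at most $e^{-C}/2\le e^{-B}/2$. With $N$ independent copies, its error is $\exp\{-NC+o(N)\}$ (Chernoff, 1952).

The density (2) does not change when $\Sigma$ is multiplied by a constant, so the proper benchmark is an observation $x$ whose scale is unknown. For positive definite $\Sigma_0,\Sigma_1$, define
$$\psi_P(\gamma)=\psi(\gamma;f_{\Sigma_0},f_{\Sigma_1}),\qquad
\psi_x(\gamma)=\min_{c>0}\psi\{\gamma;N(0,\Sigma_0),N(0,c\Sigma_1)\}.$$
Let $B_P,B_x$ be the values of these functions at zero, and let $C_P,C_x$ be their suprema. If $e^{2t_1},\dots,e^{2t_p}$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_0$, then
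$$B_x=B_x(\Sigma_0,\Sigma_1)=\min_s\frac12\sum_{i=1}^p\log\cosh(s+t_i).\tag{4}$$
The ratios $B_P/B_x$ and $C_P/C_x$ count how many observations the projection is worth.

## 3 Finite-sample Properties

### 3.1 Conditions and assumptions

We use two assumptions, the second only for regression.

**A1.** We have $1\le n<p$ and $X=AZ\Sigma^{1/2}$, where $Z$ has independent $N(0,1)$ entries, $\Sigma$ is positive definite and $A$ is an invertible $n\times n$ matrix.

**A2.** We have $A=I_n$ and $Y=X\beta+\epsilon$, where $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$ and $\sigma>0$.

The matrix $A$ does not affect $P$. It may be unknown or random, and it may depend on $Z$. Thus A1 includes elliptical observations without moments and matrix normal data with any nonsingular row covariance. The benchmark is always an independent Gaussian observation. Throughout, $m$ is given by (1) and $\nu=\min(n,p-n)$. Note that $m\ge n(p-n)/(p+1)$.

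### 3.2 Main theorems

**Theorem 1** (Effective sample size). *Assume A1. For all positive definite $\Sigma_0,\Sigma_1$,*
$$m\,B_x\le B_P\le\nu\,B_x.$$
*For every $n$ and $p$, neither constant can be improved.*

The upper bound is elementary, and the main work lies in the lower bound. When $n\le p/2$, the two bounds say that deleting the singular values loses a fraction between $0$ and about $n/p$ of the information on the shape of $\Sigma$. The loss is greatest for covariance matrices that are nearly proportional.

The next result concerns the exact error exponent.

**Theorem 2** (Error exponents). *Assume A1. For all positive definite $\Sigma_0,\Sigma_1$,*
$$\Big(m-\frac12\Big)C_x\le\frac{\nu(p-\nu-1)}{p}\,C_x\le C_P\le\nu\,C_x,$$
*and no constant larger than $m$ is possible in the lower bound. More generally, if $n\le p/2$ and $|\rho|<1$, then*
$$\psi_P\Big\{\Big(1-\frac{2(n+1)}p\Big)\rho\Big\}\ge\frac{n(p-n-1)}p\,\psi_x(\rho).\tag{5}$$

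The two sides of (5) are evaluated at different orders. Example (ii) in Section 4 shows that a comparison at equal orders would be false in general.

Through (3), these results apply to the output of HOLP.

**Corollary 1** (Information in the HOLP estimator). *Assume A1 and A2, and let $m'=m(n,p+1)$. For any two values of $(\beta,\sigma,\Sigma)$, the Bhattacharyya distance between the laws of $(P,\hat\beta)$ is at least $m'B_x$, where $B_x$ is computed from the joint covariance matrices of the predictors and the response.*

*In particular, suppose that the two models differ only in their coefficients $\beta,\beta'$, and let $\delta^2=(\beta-\beta')^T\Sigma(\beta-\beta')/\sigma^2$. Then this distance is at least*
$$\frac{m'}2\log(1+\delta^2/4),$$
*while the distance for the full data is $\frac n2\log(1+\delta^2/4)$.*

Marginal correlations play no part in this bound. It concerns the pair $(P,\hat\beta)$, and it does not assert that ranking the entries of $\hat\beta$ uses the information efficiently.

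We turn to estimation. Let $\mathcal F$ be a finite set of positive definite matrices, with penalties satisfying $\sum_{\Gamma\in\mathcal F}e^{-L(\Gamma)}\le1$. Let $\hat\Sigma$ maximize $\log f_\Gamma(P)-2L(\Gamma)$ over $\mathcal F$. Write $KL(\Sigma,\Gamma)$ for the Kullback–Leibler divergence $KL\{N(0,\Sigma)\,\|\,N(0,\Gamma)\}$.

**Theorem 3** (Estimation from one projection). *Assume A1. For every $\Sigma$,*
$$E\,B_x(\Sigma,\hat\Sigma)\le\frac nm\,\min_{\Gamma\in\mathcal F}\Big\{\frac12KL(\Sigma,\Gamma)+\frac{L(\Gamma)}n\Big\}.$$
*If $\Sigma$ lies in a known $k$-dimensional linear space of symmetric matrices and its condition number is at most $\kappa$, then $\mathcal F$ can be chosen so that*
$$E\,B_x(\Sigma,\hat\Sigma)\le\frac{k\log(1+2p\kappa)+1/4}{m}.$$

The minimum is the classical resolvability bound for $n$ independent observations (Barron and Cover, 1991; Li, 1999), and we use the classical argument. The new ingredient is Theorem 1, which shows that the bound survives the reduction to $P$ at the cost of the factor $n/m\le(p+1)/(p-n)$, whatever the model. No assumption on the row covariance is needed, in contrast with estimators that fit both factors of a matrix normal model (Zhou, 2014).

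## 4 Numerical Examples

The numbers in this section are evaluations of the formulas above, and no simulation is involved. Table 1 gives the range of $B_P/B_x$ over all pairs of covariance matrices.

**Table 1.** The number of observations that $P$ is worth.

| $(n,p)$ | Infimum $m$ | Supremum $\nu$ |
|---|---|---|
| $(50,1000)$ | 47.45 | 50 |
| $(100,1000)$ | 89.91 | 100 |
| $(200,10000)$ | 195.98 | 200 |
| $(500,1000)$ | 249.75 | 500 |
| $(900,1000)$ | 89.91 | 100 |

**(i) One correlated pair.** Let $\Sigma_1=I_p$, and let $\Sigma_0$ differ from it only by a correlation $r$ between the first two predictors. Keeping the two corresponding terms in (4) gives
$$B_x\ge\frac12\log\frac{1+(1-r^2)^{-1/2}}2.$$
For $r=0.6$ and $(n,p)=(200,10000)$, the projection alone distinguishes the two designs with average error below $5\times10^{-6}$.

**(ii) Compound symmetry.** Let $\Sigma_1=I_p$, and let $\Sigma_0$ have unit diagonal and all correlations equal to $r$. Up to a common shift, $t=(T,0,\dots,0)$ with $e^{2T}=1+pr/(1-r)$. Let $r\to1$. By Lemma 5 in the Supplementary Materials, the number of observations that $P$ is worth tends to
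$$\nu,\qquad\frac{n(p-n)}{p-1},\qquad\frac{p-n}{p-1}$$
for the Bhattacharyya distance, the Chernoff information and the Kullback–Leibler divergence, respectively. The last value is also the limit of $\psi_P(\gamma)/\psi_x(\gamma)$ when $\gamma$ is close to $-1$. Thus Theorem 2 is nearly attained by very distant matrices as well as by close ones, and it has no Kullback–Leibler analogue.

**(iii) A line in the plane.** Let $(n,p)=(1,2)$ and $t=(T,-T)$. Then $m=1/2$ and $B_x=\log\cosh T$. By Gauss's formula for the complete elliptic integral, $e^{B_P}$ is the arithmetic-geometric mean of $1$ and $\cosh T$. Theorem 1 reduces to the familiar fact that this mean lies between $\sqrt{\cosh T}$ and $\cosh T$.

## 5 Conclusion

We have found the exact range of the Bhattacharyya information in the HOLP projection. When $p\gg n$, the projection keeps almost all the evidence that separates any two covariance shapes. When $n$ approaches $p$, at most $p-n$ observations' worth remains. Wang and Leng (2016) suggested two variants for the latter regime, and our results give each of them an interpretation.

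- **Ridge-HOLP.** For $r>0$, the matrix $X^T(XX^T+rI_n)^{-1}X=I_p-r(X^TX+rI_p)^{-1}$ determines $X^TX$. For independent Gaussian rows it therefore loses no information.
- **Divide-HOLP.** Split $n$ independent rows into blocks of size $n_0<p$. By Theorem 1, the projections of the blocks are together worth at least $n(p-n_0)/(p+1)$ observations. For $(n,p)=(900,1000)$, one projection is worth at most $100$ observations, while the projections of the two halves are worth at least $494$.

The results have limits. Theorems 1 and 2 compare two specified matrices, and they do not make $P$ equivalent to a sample in every problem. For instance, if $\Sigma$ has uniformly random eigenvectors, then $P$ is uniform whatever the eigenvalues are. The estimator in Theorem 3 requires a search over $\mathcal F$, which may be expensive. Finally, we do not know whether the half observation in Theorem 2 can be removed.

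---

# Supplementary Materials

## A: Additional results

### Reduction to diagonal matrices

An invertible linear map of $\mathbb R^p$ acts bijectively on vectors and on subspaces, so it preserves $\psi_x$ and $\psi_P$. We may therefore take $\Sigma_0=I_p$ and $\Sigma_1^{-1}=M=\operatorname{diag}(e^{2t_i})$. With $\alpha=(1+\gamma)/2$ and $H$ uniformly distributed, (2) gives
$$e^{-\psi_P(\gamma)}=|M|^{n\alpha/2}\,E\,|H^TMH|^{-p\alpha/2}.\tag{6}$$

Put $\ell_\gamma(t)=\log\cosh t-\gamma t$, which is minimized at $g=\operatorname{artanh}\gamma$. A Gaussian integral gives
$$\psi\{\gamma;N(0,1),N(0,e^{-2t})\}=\tfrac12\log(1-\alpha+\alpha e^{2t})-\alpha t=\tfrac12\{\ell_\gamma(t+g)-\ell_\gamma(g)\}.$$
Rescaling $\Sigma_1$ shifts all the $t_i$ equally, and hence
$$\psi_x(\gamma)=\min_s\frac12\sum_{i=1}^p\{\ell_\gamma(s+t_i)-\min\ell_\gamma\}.\tag{7}$$

Both (6) and (7) are unchanged by permuting the $t_i$ or shifting them by a common constant. Exchanging $\Sigma_0$ and $\Sigma_1$ shows that replacing $t$ by $-t$ has the same effect as replacing $\gamma$ by $-\gamma$.

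### The complementary projection

Complete $H$ to an orthogonal matrix $(H,H_\perp)$. Jacobi's identity for complementary minors gives $|H^T\Sigma^{-1}H|=|H_\perp^T\Sigma H_\perp|/|\Sigma|$. By (2), $I_p-P$ is therefore distributed as the projection formed from $p-n$ observations with covariance $\Sigma^{-1}$.

Inverting both covariance matrices replaces $t$ by $-t$. It follows that $B_P$ and $C_P$ are unchanged when $n$ is replaced by $p-n$. The same is true of $m$ and $\nu$, so it suffices to prove Theorems 1 and 2 for $n\le p/2$.

## B: A brief review of matrix integrals

Let $\mu(dS)=|S|^{-(n+1)/2}dS$ on the positive definite $n\times n$ matrices. We use three standard facts (Muirhead, 1982, Chapters 2 and 3).

**(B1)** If the $n\times p$ matrix $W$ has i.i.d. centered normal entries, then $H=W^T(WW^T)^{-1/2}$ is uniformly distributed and independent of $WW^T$.

**(B2)** For $a>(n-1)/2$ and positive definite $K$,
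$$\int|S|^ae^{-\operatorname{tr}(SK)}\mu(dS)=\Gamma_n(a)|K|^{-a},$$
where $\Gamma_n$ is the multivariate gamma function.

**(B3)** For functions of the eigenvalues $\lambda_l$ of $S$, the measure $dS$ reduces to a constant times $\prod_{l<k}|\lambda_l-\lambda_k|\,d\lambda$. With $\lambda_l=e^{2s_l}$, the measure $\mu$ therefore reduces to a constant times $\prod_{l<k}|\sinh(s_l-s_k)|\,ds$.

## C: Proofs of the main theory

We first write (6) as the normalizing constant of a system of $n$ repelling particles. We then move $t$ along a path starting from a constant vector, and compare the derivatives of $\psi_P$ and $\psi_x$. The key step, Lemma 3, shows that along a suitable path the change in the potential is described by a positive mixture of hyperbolic tangents. Integration by parts then turns the difference of the derivatives into a sum of squares.

Lemma 1 is a form of the Euler integral for hypergeometric functions of matrix argument (Herz, 1955). Integration by parts in such integrals goes back at least to Aomoto (1987), and moving particles along with their potential is a known device in random matrix theory (Bekerman et al., 2015). The positivity in Lemma 3 was suggested by Loewner's equation for slit mappings, although the proof is elementary.

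### Properties of the particle system

In Lemmas 1 and 2 we assume
$$p(1-|\gamma|)/2>n-1.\tag{8}$$
Define
$$V(s)=\frac12\sum_{i=1}^p\ell_\gamma(s+t_i),\qquad
q(s_1,\dots,s_n)=\prod_{l<k}|\sinh(s_l-s_k)|\prod_{l=1}^ne^{-V(s_l)}.$$
The function $q$ is locally Lipschitz. Both $|\sinh(s_l-s_k)|$ and $\cosh(s_l-s_k)$ are at most $e^{|s_l|+|s_k|}$. Condition (8) therefore makes $q$ and its gradient decay exponentially, locally uniformly in $t$. Let $\mathcal Z(t)=\int_{\mathbb R^n}q$, and let $\mathbb E$ denote expectation under the density $q/\mathcal Z(t)$.

**Lemma 1.** *We have $e^{-\psi_P(\gamma)}=\mathcal Z(t)/\mathcal Z(0)$.*

**Lemma 2.** *Let $u\in\mathbb R$ and $y_l=\tanh(s_l+u)$. Then*
$$\mathbb E\sum_lV'(s_l)=0,\tag{9}$$
$$2\,\mathbb E\sum_ly_lV'(s_l)=n(n+1)-\mathbb E\sum_ly_l^2-\mathbb E\Big(\sum_ly_l\Big)^2,\tag{10}$$
$$\mathbb E\Big(\sum_ly_l\Big)\Big(\sum_lV'(s_l)\Big)=n-\mathbb E\sum_ly_l^2.\tag{11}$$

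To define the path, fix $|\rho|<1$ and suppose that the $t_i$ are not all equal. Shift them so that the numbers $\tau_i=\tanh t_i$ have average $\rho$. For $-\infty<\theta\le0$, let
$$\tanh t_i(\theta)=\tau_i(\theta)=\rho+e^\theta\{\tau_i(0)-\rho\}.\tag{12}$$
We suppress $\theta$ and write a dot for $\partial/\partial\theta$. The average of the $\tau_i$ remains $\rho$, and $\dot t_i=(\tau_i-\rho)/(1-\tau_i^2)$. Put
$$F(s)=\frac12\sum_i\{\ell_\rho(s+t_i)-\min\ell_\rho\},\qquad d=F(0),\qquad v=\frac1p\sum_i\dot t_i.$$
The function $F$ is convex and $F'(0)=0$. Thus $d=\psi_x(\rho)$ along the whole path, and
$$\dot d=\frac12\sum_i\frac{(\tau_i-\rho)^2}{1-\tau_i^2}>0.$$

**Lemma 3.** *At each point of the path there are finitely many weights $a_k>0$ with sum one, and points $u_k\in[\min_it_i,\max_it_i]$, such that $\dot F(s)=\dot d-\xi(s)F'(s)$ for all $s$, where*
$$\xi(s)=\frac{2\dot d}{p(1-\rho^2)}\sum_ka_k\{\tanh(s+u_k)+\rho\}-v.$$

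The next lemma supplies the exact constant in Theorem 1. Let $r_1=n-m$ and $r_2=2m/p$. Substitution of (1) shows that they form the unique solution of
$$(p+1)r_1+r_2=n(n+1),\qquad 2r_1+pr_2=2n.\tag{13}$$

**Lemma 4.** *Let $\gamma=0$ and $n\le p/2$. For every $t$ and $u$, the variables $y_l=\tanh(s_l+u)$ satisfy*
$$\mathbb E\sum_ly_l^2+\mathbb E\Big(\sum_ly_l\Big)^2\ge r_1+r_2,$$
*with equality when $t=0$ and $u=0$.*

**Lemma 5.** *Let $1\le n<p$, $t=(T,0,\dots,0)$ and $\alpha=(1+\gamma)/2\in(0,1)$. As $T\to\infty$,*
$$\psi_P(\gamma)/T\to\min(n,p\alpha)-n\alpha,\qquad\psi_x(\gamma)/T\to\min(1,p\alpha)-\alpha.$$
*Consequently $B_P/B_x\to\nu$ and $C_P/C_x\to n(p-n)/(p-1)$. Moreover,*
$$\frac{KL(f_{\Sigma_0}\|f_{\Sigma_1})}{\min_cKL(\Sigma_0,c\Sigma_1)}\to\frac{p-n}{p-1}.$$

### Proof of the five lemmas

**Proof of Lemma 1.** Consider
$$J=|M|^{n\alpha/2}\int\!\!\int_{\mathbb R^{n\times p}}|S|^{p\alpha/2}\exp\{-\operatorname{tr}(WW^T)-\operatorname{tr}(SWMW^T)\}\,dW\,\mu(dS).$$
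The integrand is positive, so we may integrate in either order.

By (8), $p\alpha/2>(n-1)/2$. Integrating over $S$ by (B2) leaves a constant times
$$|M|^{n\alpha/2}\int e^{-\operatorname{tr}(WW^T)}|WMW^T|^{-p\alpha/2}\,dW.$$
Now $|WMW^T|=|WW^T|\,|H^TMH|$. By (B1) and (6), $J=c_1e^{-\psi_P(\gamma)}$, where $c_1\in(0,\infty]$ does not depend on $t$.

In the other order, the $i$th column of $W$ contributes $\pi^{n/2}|I_n+e^{2t_i}S|^{-1/2}$. If $S$ has eigenvalues $e^{2s_l}$, the remaining integrand is a constant times
$$\prod_{i,l}\frac{e^{\alpha(s_l+t_i)}}{\{1+e^{2(s_l+t_i)}\}^{1/2}}=2^{-np/2}\prod_le^{-V(s_l)}.$$
By (B3), $J=c_2\mathcal Z(t)$ for a constant $0<c_2<\infty$. In particular $c_1$ is finite. Since $\psi_P=0$ at $t=0$, the lemma follows. ∎

**Proof of Lemma 2.** If $\Phi$ is a bounded smooth vector field with bounded derivatives, then $\int\operatorname{div}(q\Phi)=0$. Almost everywhere,
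$$\partial_l\log q=-V'(s_l)+\sum_{k\ne l}\coth(s_l-s_k).$$
Therefore
$$\mathbb E\sum_l\Phi_lV'(s_l)=\mathbb E\Big\{\sum_l\partial_l\Phi_l+\sum_{l<k}(\Phi_l-\Phi_k)\coth(s_l-s_k)\Big\}.$$
The choices $\Phi_l=1$ and $\Phi_l=\sum_ky_k$ give (9) and (11). For $\Phi_l=y_l$, use
$$\partial_ly_l=1-y_l^2,\qquad (y_l-y_k)\coth(s_l-s_k)=1-y_ly_k.$$
The right side becomes $\mathbb E\sum_{l\le k}(1-y_ly_k)$, which gives (10). ∎

**Proof of Lemma 3.** We have
$$2F'(s)=\sum_i\{\tanh(s+t_i)-\rho\},\qquad 2\dot F(s)=\sum_i\{\tanh(s+t_i)-\rho\}\dot t_i.\tag{14}$$
For $s\ne0$, let $w=\coth s$. The addition formula reads
$$\tanh(s+u)-\tanh u=\frac{1-\tanh^2u}{w+\tanh u}.\tag{15}$$
Since $\sum_i\tau_i=p\rho$, it follows that $2F'(s)=G(w)$ and $2\{\dot F(s)-\dot d\}=N(w)$, where
$$G(w)=\sum_i\frac{1-\tau_i^2}{w+\tau_i},\qquad N(w)=\sum_i\frac{\tau_i-\rho}{w+\tau_i}.$$
We define $\xi=-N/G$ and expand it in partial fractions. Adding term by term gives
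$$(1-w^2)N(w)+(w+\rho)G(w)=\sum_i(1-w\tau_i+\rho w-\rho\tau_i)=p(1-\rho^2).\tag{16}$$

Suppose that the $\tau_i$ take $j$ distinct values. Then $G$ has $j$ simple poles, and its numerator has degree $j-1$. Between consecutive poles it decreases from $+\infty$ to $-\infty$. Its zeros are therefore $j-1$ simple real numbers $w_k$, which we can write as $w_k=-\tanh u_k$ with $u_k\in[\min_i t_i,\max_i t_i]$.

At each zero, $G'(w_k)<0$, and (16) gives $N(w_k)>0$. Hence $-N/G$ has a positive residue $c_k$ at $w_k$. It is bounded near the poles of $G$. It also vanishes at infinity, where $N=O(w^{-2})$ and $G$ has exact order $w^{-1}$. Consequently, by (15),
$$\xi=\sum_k\frac{c_k}{w-w_k}=b_0+\sum_{k\ge1}b_k\tanh(s+u_k),\qquad b_k=\frac{c_k}{1-w_k^2}>0,$$
for some constant $b_0$.

Finally, let $s\to\pm\infty$ in $\xi=(\dot d-\dot F)/F'$. By (14),
$$b_0\pm\sum_{k\ge1}b_k=\frac{2\dot d}{p(\pm1-\rho)}-v=\frac{2\dot d\,(\rho\pm1)}{p(1-\rho^2)}-v.$$
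Thus $\sum_{k\ge1}b_k=2\dot d/\{p(1-\rho^2)\}$ and $b_0=\rho\sum_{k\ge1}b_k-v$. Normalizing the $b_k$ gives the weights $a_k$. The identity extends to $s=0$ by continuity. ∎

**Proof of Lemma 4.** For random vectors $y,y'$ in $\mathbb R^n$, define the positive semidefinite forms
$$\langle y,y'\rangle_1=\mathbb E\sum_ly_ly_l',\qquad\langle y,y'\rangle_2=\mathbb E\Big(\sum_ly_l\Big)\Big(\sum_ly_l'\Big),$$
with seminorms $\|\cdot\|_1$ and $\|\cdot\|_2$. Let $y^{(i)}_l=\tanh(s_l+t_i)$ and $z=p^{-1}\sum_iy^{(i)}$. Since $\gamma=0$, we have $V'(s_l)=pz_l/2$. Equations (10) and (11) become
$$p\langle y,z\rangle_1+\|y\|_1^2+\|y\|_2^2=n(n+1),\tag{17}$$
$$p\langle y,z\rangle_2+2\|y\|_1^2=2n.\tag{18}$$
They hold for every $u$, and in particular for each $y=y^{(i)}$. When $t=0$ and $u=0$ we have $y=z$, so (13) gives the stated equality.

In general, put $\delta_j=\|y\|_j^2-r_j$ for $j=1,2$. We must show that $\delta_1+\delta_2\ge0$.

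*Step 1.* Let $\langle\cdot,\cdot\rangle_*=2\langle\cdot,\cdot\rangle_1+\langle\cdot,\cdot\rangle_2$ and $R^2=2r_1+r_2$. Adding twice (17) to (18), and using (13), gives
$$p\langle y,z\rangle_*+2\|y\|_*^2=(p+2)R^2.$$
Averaging over $y=y^{(i)}$ and using convexity gives $\|z\|_*\le R$. If $\|y\|_*<R$, the Cauchy–Schwarz inequality would make the left side smaller than $(p+2)R^2$. Hence $\|y\|_*\ge R$, that is,
$$2\delta_1+\delta_2\ge0.\tag{19}$$

*Step 2.* Let $A_j=p^{-1}\sum_i\|y^{(i)}\|_j^2$, so that
$$A_j-\|z\|_j^2=p^{-1}\sum_i\|y^{(i)}-z\|_j^2.$$
Because $\|\cdot\|_2^2\le n\|\cdot\|_1^2\le p\|\cdot\|_1^2$, we have $A_2-\|z\|_2^2\le p(A_1-\|z\|_1^2)$. Averaging (17) and (18) over $y=y^{(i)}$ now gives
$$n(n+1)\le(p+1)A_1+\|z\|_2^2,\qquad A_1=n-\frac p2\|z\|_2^2.$$
Eliminating $A_1$ yields
$$\|z\|_2^2\le\frac{2n(p-n)}{(p-1)(p+2)}=r_2.$$
Thus $\langle y,z\rangle_2\le(\|y\|_2^2+r_2)/2$. Substituting this in (18) and using (13), we obtain
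$$2\delta_1+\frac p2\delta_2\ge0.\tag{20}$$

*Step 3.* If $p\ge4$, then $2\delta_1+2\delta_2$ is a convex combination of the left sides of (19) and (20), so it is nonnegative. If $p\le3$, then $n=1$. The two seminorms then agree and $r_1=r_2$. Hence $\delta_1=\delta_2$, and (19) suffices. ∎

**Proof of Lemma 5.** Here $|H^TMH|=1+(e^{2T}-1)b$, where $b=(HH^T)_{11}$ has the $\mathrm{Beta}\{n/2,(p-n)/2\}$ law. Its density is of order $b^{n/2-1}$ near zero. Splitting the integral at $b=e^{-2T}$ gives
$$E\{1+(e^{2T}-1)b\}^{-p\alpha/2}=\exp\{-T\min(n,p\alpha)+o(T)\}.$$
Together with (6), this proves the first limit.

In (7), we have $\ell_\gamma(s)=|s|-\gamma s+O(1)$ uniformly in $s$. The resulting piecewise linear function is minimized at $s=0$ or $s=-T$, where its values are $(1-\alpha)T$ and $(p-1)\alpha T$. This proves the second limit.

At $\alpha=1/2$, the two limits are $\nu/2$ and $1/2$. As functions of $\alpha$, they have unique interior maximizers $n/p$ and $1/p$, with maxima $n(p-n)/p$ and $(p-1)/p$. By concavity, $C_P/T$ and $C_x/T$ converge to these maxima.

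Finally, since $E|\log b|<\infty$,
$$KL(f_{\Sigma_0}\|f_{\Sigma_1})=\frac p2E\log\{1+(e^{2T}-1)b\}-nT=(p-n)T+O(1),$$
whereas
$$\min_cKL(I_p,cM^{-1})=\frac p2\log\frac{\operatorname{tr}M}p-T=(p-1)T+O(1).\qquad∎$$

### Proof of the theorems

By Part A, we assume $n\le p/2$ for Theorems 1 and 2. We also assume that the $t_i$ are not all equal, since otherwise every quantity is zero.

The law of $P$ is that of a statistic of $n$ independent observations, and it does not depend on their scale. Hence $\psi_P(\gamma)\le n\psi_x(\gamma)$, which proves both upper bounds.

Both lower bounds come from one identity. Fix $|\rho|<1$ and let
$$\gamma=\{1-2(n+1)/p\}\rho.$$
If $2(n+1)\le p$, then $p(1-|\gamma|)/2\ge n+1$. Otherwise $p(1-|\gamma|)/2>p-n-1\ge n-1$. Thus (8) holds in both cases.

Move $t$ along the path (12). Up to an additive constant, $V(s)=F(s)+\frac12(\rho-\gamma)\sum_i(s+t_i)$. Since $p(\rho-\gamma)/2=(n+1)\rho$,
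$$V'=F'+(n+1)\rho,\qquad\dot V=\dot F+(n+1)\rho v.$$
Lemma 3 then gives
$$\dot V=\dot d-\xi V'+(n+1)\rho\,(\xi+v).$$

By Lemma 1, $\dot\psi_P(\gamma)=\mathbb E\sum_l\dot V(s_l)$. Insert the formula for $\xi$. Its constant part contributes nothing to $\mathbb E\sum_l\xi(s_l)V'(s_l)$, by (9). For the term with $y_l=\tanh(s_l+u_k)$, equation (10) and completion of squares give
$$\mathbb E\sum_l\big\{-2y_lV'(s_l)+2(n+1)\rho(y_l+\rho)\big\}=Q_k-n(n+1)(1-\rho^2),$$
where
$$Q_k=\mathbb E\sum_l(y_l+\rho)^2+\mathbb E\Big\{\sum_l(y_l+\rho)\Big\}^2\ge0.$$
Summing over $k$, we arrive at
$$\dot\psi_P(\gamma)=\Big\{\frac{n(p-n-1)}p+\frac{\sum_ka_kQ_k}{p(1-\rho^2)}\Big\}\,\dot\psi_x(\rho).\tag{21}$$

Here $\dot\psi_x(\rho)=\dot d>0$. As $\theta\to-\infty$, all the $t_i$ approach the same value, so $\psi_P$ and $\psi_x$ tend to zero. Any bound on the factor in braces that holds along the path therefore integrates to the same bound on $\psi_P(\gamma)/\psi_x(\rho)$.

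**Proof of Theorem 1.** Take $\rho=\gamma=0$. By Lemma 4 and (13), the factor in (21) is at least
$$\frac{n(p-n-1)+r_1+r_2}p=n-r_1=m.\tag{22}$$
This proves $B_P\ge mB_x$.

For sharpness, take $t=(T,-T,0,\dots,0)$ and let $T\to0$. Along the whole path, all the $t_i$ and $u_k$ lie in $[-T,T]$. By dominated convergence and the equality case of Lemma 4, $Q_k\to r_1+r_2$ uniformly along the path. Hence $B_P/B_x\to m$. The upper constant is sharp by Lemma 5. ∎

**Proof of Theorem 2.** Using $Q_k\ge0$ in (21) gives (5). Taking the supremum over $\rho$ gives $C_P\ge n(p-n-1)C_x/p$. By (22),
$$m-\frac{n(p-n-1)}p=\frac{r_1+r_2}p=\frac{n-m(1-2/p)}p\le\frac np\le\frac12.$$

For $t=(T,-T,0,\dots,0)$, both $\psi_P$ and $\psi_x$ are even in $\gamma$ by Part A. They are also concave, so $C_P=B_P$ and $C_x=B_x$. The ratio therefore tends to $m$ as $T\to0$, and no larger lower constant is possible. ∎

**Proof of Corollary 1.** The rows of $(X,Y)$ are independent centered Gaussian vectors in dimension $p+1$. By (3), the first claim is Theorem 1 in that dimension.

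Suppose that only the coefficients differ. A linear change of coordinates turns one joint covariance matrix into the identity and the other into
$$\begin{pmatrix}1&\delta\\ \delta&1+\delta^2\end{pmatrix}\oplus I_{p-1}.$$
The $2\times2$ block has eigenvalues $e^{\pm2T}$ with $2\cosh2T=2+\delta^2$. The minimum in (4) is attained at $s=0$, and
$$B_x=\log\cosh T=\tfrac12\log(1+\delta^2/4).$$
As no rescaling is involved, the distance for the full data is $nB_x$. ∎

**Proof of Theorem 3.** By the definition of $B_P$,
$$E\sum_{\Gamma\in\mathcal F}e^{B_P(\Sigma,\Gamma)-L(\Gamma)}\Big\{\frac{f_\Gamma(P)}{f_\Sigma(P)}\Big\}^{1/2}=\sum_{\Gamma\in\mathcal F}e^{-L(\Gamma)}\le1.$$
Keep only the term $\Gamma=\hat\Sigma$ and apply Jensen's inequality. By the definition of $\hat\Sigma$ and data processing, every fixed $\Gamma\in\mathcal F$ satisfies
$$E\,B_P(\Sigma,\hat\Sigma)\le E\Big\{\frac12\log\frac{f_\Sigma}{f_{\hat\Sigma}}+L(\hat\Sigma)\Big\}\le\frac12E\log\frac{f_\Sigma}{f_\Gamma}+L(\Gamma)\le\frac n2KL(\Sigma,\Gamma)+L(\Gamma).$$
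Theorem 1 bounds the left side below by $m\,E\,B_x(\Sigma,\hat\Sigma)$. This proves the first claim.

For the second claim, rescale $\Sigma$ so that $\kappa^{-1}I_p\preceq\Sigma\preceq I_p$. This changes neither the law of $P$ nor the loss. The matrices of the linear space that satisfy these bounds lie in a Frobenius ball of radius $\sqrt p$. Let $\mathcal F$ be a maximal $\eta$-separated subset of them, with $\eta=1/(\kappa\sqrt p)$. A volume comparison shows that $\mathcal F$ has at most $(1+2p\kappa)^k$ elements, so we may take $L=k\log(1+2p\kappa)$.

Some $\Gamma\in\mathcal F$ has $\|\Sigma-\Gamma\|_F\le\eta$, and for this matrix
$$KL(\Sigma,\Gamma)\le KL(\Sigma,\Gamma)+KL(\Gamma,\Sigma)=\frac12\big\|\Gamma^{-1/2}(\Sigma-\Gamma)\Sigma^{-1/2}\big\|_F^2\le\frac{\kappa^2\eta^2}2=\frac1{2p}.$$
Substituting this in the first claim and using $n<p$ completes the proof. ∎
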